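\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\zn}{\mathbb{Z}}
\newcommand{\TA}{\mathsf{TA}}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\RC}{\mathit{RC}}
\newcommand{\lstart}{\mathit{start}}
\newcommand{\lend}{\mathit{end}}
\newcommand{\bp}{\mathbf{p}}

\title{A Short Proof that Coefficient Synthesis\\ for Threshold Automata is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold automata model distributed algorithms in which a process acts once it has received sufficiently many messages. In the coefficient synthesis problem, some coefficients in the guards of such an automaton are left open, and we ask whether they can be given integer values so that no process ever reaches a given location. Balasubramanian proved that this problem is undecidable, even for acyclic automata. His proof goes through a fragment of Presburger arithmetic with divisibility, which inherits its undecidability from Hilbert's tenth problem.

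We prove the same theorem by a direct reduction from Hilbert's tenth problem, whose correctness takes one short lemma. The automaton that we construct is acyclic, has two locations, and has one shared variable, which is never incremented. We then show that the problem stays undecidable for such automata when the environment is fixed to be the usual one for Byzantine faults.
\end{abstract}

\section{Introduction}

Many fault-tolerant distributed algorithms are built from instructions such as ``wait for messages from $n-t$ processes'', where $n$ is the number of processes and $t$ bounds the number of faults. Threshold automata~\cite{KVW17} express these instructions by \emph{threshold guards}, which compare a message counter with a linear expression in \emph{environment variables} like $n$ and $t$. An automaton is correct if it behaves well for all admissible values of these variables.

Finding the right linear expressions is delicate, and Lazi\'c, Konnov, Widder and Bloem~\cite{LKWB17} proposed to automate it. In their \emph{coefficient synthesis problem}, the input is a \emph{sketch}, that is, an automaton with indeterminates in place of some coefficients. The task is to find values of the indeterminates which make the automaton correct. They solved this problem for guards satisfying a sanity condition. Balasubramanian~\cite[Theorem~3.1]{Bal23} then showed that the unrestricted problem is undecidable, even if the sketch is acyclic and correctness only means that one given location cannot be covered.

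In this paper, we give a short proof of Balasubramanian's theorem. The idea is that \emph{a single rule can evaluate a polynomial in the indeterminates}. Suppose that the counter $v$ is always $0$, that $s$ is an indeterminate, and that $p,p'$ are environment variables. Then the guard $v=s\cdot p-p'$ says that $p'=s\cdot p$. When the indeterminates are non-negative, a conjunction of such guards makes the environment variables hold the values of all monomials up to any given degree. One more guard tests whether a given polynomial is nonzero. If the rule carrying these guards leads to the forbidden location, then making the automaton correct amounts to solving a Diophantine equation.

The only result that we use without proof is the undecidability of Hilbert's tenth problem. The proof in~\cite{Bal23} depends on this result as well.

\paragraph{Related work.}
The only earlier proof that we know of is the one in~\cite{Bal23}. It starts from the undecidability of $\forall\exists_R\mathrm{PAD}^+$, a fragment of Presburger arithmetic with divisibility. P\'erez and Raha~\cite[Section~2.2]{PR22} derive that result from Hilbert's tenth problem in two steps. Following Bozga and Iosif~\cite{BI05}, they define least common multiples, squares and products from divisibility; following Lechner~\cite{Lec15}, they remove negated divisibilities. In~\cite{Bal23}, sentences of the fragment are then normalized and translated into sketches in three phases, for atoms, conjunctions and disjunctions. The resulting gadgets use many processes to count up to the values of terms, and a monotonicity property is used to combine their runs. Our proof needs neither the logic nor the gadgets, and it only has to examine a single step of a single process.

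We do take two ingredients from~\cite{Bal23}. One is the use of a guard to multiply an indeterminate by an environment variable, which serves there to express divisibility. The other is a shared variable that stays at $0$, together with rules that compare it with the indeterminates in order to exclude negative values. The algebraic devices that we use, namely introducing a variable for each monomial or each intermediate result, are standard. In particular, it is familiar from parametric Presburger arithmetic that repeated multiplication by a parameter produces polynomial coefficients; see, for example,~\cite{MS25}. Our contribution is the observation that these ingredients alone give the theorem.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} contains the definitions, and Section~\ref{sec:undec} contains the whole proof of the theorem. Section~\ref{sec:byz}, which that proof does not need, adapts the construction to the Byzantine environment. Section~\ref{sec:concl} concludes.

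\section{Preliminaries}\label{sec:prelims}

We write $\nn=\{0,1,2,\dots\}$. The model and the problem are those of~\cite{Bal23}.

\paragraph{Environment.}
An environment $\Env=(\Pi,\RC,N)$ has three components: a finite set $\Pi$ of $\nn$-valued \emph{environment variables}; a \emph{resilience condition} $\RC\subseteq\nn^{\Pi}$, defined by a linear formula, which lists the admissible valuations; and a linear function $N\colon\RC\to\nn$, which gives the number of processes.

\paragraph{Threshold automata.}
A threshold automaton $\TA$ over $\Env$ consists of finitely many \emph{locations}, at least one of which is \emph{initial}, finitely many $\nn$-valued \emph{shared variables}, and finitely many \emph{rules}. Each rule has a source location, a target location, a \emph{guard} and an \emph{update}. The update adds $0$ or $1$ to each shared variable. The guard is a conjunction of \emph{threshold guards}
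\[
b\cdot v\ \bowtie\ a_0+\sum_{p\in\Pi}a_p\cdot p ,
\]
where $v$ is a shared variable, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and the \emph{coefficients} $b,a_0,a_p$ are integers with $b>0$. We will only need $b=1$. The automaton is \emph{acyclic} if its rules, viewed as directed edges between locations, form no cycle.

\paragraph{Configurations and transition relation.}
A \emph{configuration} consists of a valuation $\bp\in\RC$, a distribution of $N(\bp)$ processes over the locations, and a valuation of the shared variables. It is \emph{initial} if all processes are at initial locations and all shared variables are $0$. A rule is \emph{enabled} if its source holds a process and its guard is true. Firing an enabled rule moves one process from the source to the target and applies the update. The valuation $\bp$ never changes.

\paragraph{Coverability.}
$\TA$ \emph{can cover} a location $\ell$ if some finite sequence of firings leads from some initial configuration to a configuration with a process at $\ell$.

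\paragraph{Coefficient synthesis.}
A \emph{sketch} is a threshold automaton in which some coefficients have been replaced by \emph{indeterminates}; an indeterminate may occur several times. Substituting an integer assignment $\mu$ for the indeterminates of a sketch $\TA$ gives the automaton $\TA[\mu]$. The \emph{coefficient synthesis problem against coverability properties} is the following.
\begin{quote}
\emph{Given:} An environment $\Env$, a sketch $\TA$ over it, and a location $\ell$ of $\TA$.\\
\emph{Decide:} Is there an integer assignment $\mu$ for which $\TA[\mu]$ cannot cover $\ell$?
\end{quote}

\section{Undecidability of Coefficient Synthesis}\label{sec:undec}

We prove~\cite[Theorem~3.1]{Bal23} in the following slightly sharper form.

\begin{theorem}\label{th:main}
Coefficient synthesis against coverability properties is undecidable. This holds already for acyclic sketches with two locations and one shared variable, which is never incremented.
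\end{theorem}

\subsection{Hilbert's Tenth Problem}

We reduce from the problem in the following classical theorem of Davis, Putnam, Robinson and Matiyasevich.

\begin{theorem}[\cite{Mat70,Mat93}]\label{th:h10}
No algorithm decides, given $k\ge1$ and a polynomial $P\in\zn[s_1,\dots,s_k]$, whether $P$ has a zero in $\nn^k$.
\end{theorem}

\subsection{The Reduction}

Let $P\in\zn[s_1,\dots,s_k]$, which we may assume to be nonzero. Let $M$ be the finite set of all monomials in $s_1,\dots,s_k$ of degree at most $2\deg P$, including the monomial $1$. Write
\[
P^2=\sum_{m\in M}c_m\, m \qquad\text{with } c_m\in\zn .
\]

\paragraph{First stage: The environment.}
There is one environment variable $p_m$ for each $m\in M$. Every valuation is admissible, and the number of processes is $N=p_1$.

\paragraph{Second stage: The sketch.}
The indeterminates of $\TA$ are $s_1,\dots,s_k$. It has one shared variable $v$ and two locations $\lstart$ and $\lend$, of which only $\lstart$ is initial. Its rules $r_0,r_1,\dots,r_k$ all lead from $\lstart$ to $\lend$ and leave $v$ unchanged. For $1\le i\le k$, the guard of $r_i$ is $v>s_i$. The guard of $r_0$ is
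\begin{equation}\label{eq:guard}
\bigl(v=1-p_1\bigr)\ \wedge
\bigwedge_{\substack{1\le i\le k,\ m\in M\\ s_im\in M}}\bigl(v=s_i\cdot p_m-p_{s_im}\bigr)
\ \wedge\ \Bigl(v<\sum_{m\in M}c_m\cdot p_m\Bigr).
\end{equation}
Every coefficient in these guards is an integer or a single indeterminate, so $\TA$ is a sketch.

\begin{lemma}\label{lem:main}
Let $\mu=(\mu_1,\dots,\mu_k)\in\zn^k$. Then $\TA[\mu]$ cannot cover $\lend$ if and only if $\mu\in\nn^k$ and $P(\mu)=0$.
\end{lemma}

\begin{proof}
All processes begin at $\lstart$, and every rule leads from there to $\lend$. So $\lend$ can be covered exactly when some initial configuration enables a rule, that is, when some valuation with $p_1\ge1$ satisfies the guard of some rule with $v=0$.

If $\mu_i<0$ for some $i$, then every valuation satisfies the guard $0>\mu_i$ of $r_i$, and so $\lend$ can be covered.

Now let $\mu\in\nn^k$. The guards of $r_1,\dots,r_k$ are false, which leaves $r_0$. With $v=0$, the equalities in~\eqref{eq:guard} read
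\[
p_1=1\qquad\text{and}\qquad p_{s_im}=\mu_i\cdot p_m .
\]
The natural numbers $p_m=m(\mu)$ satisfy them, and by induction on the degree of $m$ there is no other solution. For this solution, the inequality in~\eqref{eq:guard} reads
\[
0<\sum_{m\in M}c_m\, m(\mu)=P(\mu)^2 .
\]
Hence $\lend$ can be covered if and only if $P(\mu)\ne0$.
\end{proof}

\begin{example}
For $P=s-2$ we have $M=\{1,s,s^2\}$ and $P^2=4-4s+s^2$. The sketch has two rules, with the guards $v>s$ and
\[
(v=1-p_1)\wedge(v=s\cdot p_1-p_s)\wedge(v=s\cdot p_s-p_{s^2})\wedge(v<4p_1-4p_s+p_{s^2}).
\]
The first rule excludes $s<0$. For $s=3$, the second rule can be fired with $(p_1,p_s,p_{s^2})=(1,3,9)$. For $s=2$, its equalities force $(p_1,p_s,p_{s^2})=(1,2,4)$ and its inequality becomes $0<0$, so neither rule can be fired.
\end{example}

\subsection{Wrapping up}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The environment and the sketch are computable from $P$, and the sketch has the stated form. By Lemma~\ref{lem:main}, some integer assignment makes $\lend$ uncoverable if and only if $P$ has a zero in $\nn^k$. The latter is undecidable by Theorem~\ref{th:h10}.
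\end{proof}

\begin{remark}
All successful assignments in Lemma~\ref{lem:main} are non-negative. So the same reduction shows that the variant which asks for a non-negative assignment is undecidable, which is~\cite[Theorem~3.12]{Bal23}.
\end{remark}

\section{A Special Case: The Byzantine Environment}\label{sec:byz}

Both in Section~\ref{sec:undec} and in~\cite{Bal23}, the environment grows with the input of the reduction. This can be avoided by checking one arithmetic operation per rule. The \emph{Byzantine environment} has the variables $n,t,f$, the resilience condition $n>3t\wedge t\ge f$, and $N=n-f$.

\begin{theorem}\label{th:byz}
Theorem~\ref{th:main} remains true when the environment is fixed to be the Byzantine environment.
\end{theorem}

\begin{proof}
Given $P$, rewrite $P=0$ as $P^+=P^-$, where $P^+$ and $P^-$ have coefficients in $\nn$. Introduce a new unknown for each intermediate sum and product. This gives a finite system $E$ which is solvable over $\nn$ exactly when $P=0$ is, and whose equations all have the form
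\[
x=y\cdot z+w ,
\]
where each of $x,y,z,w$ is an unknown or a constant in $\nn$. (Take $w=0$ for a product, $z=1$ for a sum, and both for the final equality.)

The indeterminates of our sketch are the unknowns of $E$. As before, there is one shared variable $v$, only $\lstart$ is initial, and all rules lead from $\lstart$ to $\lend$ without changing $v$. For each indeterminate $s$ there is a rule with guard $v>s$. For each equation $x=y\cdot z+w$ of $E$ and each ${\bowtie}\in\{<,>\}$ there is a rule with guard
\begin{equation}\label{eq:byz}
(v=y-f)\ \wedge\ (v=x-n+4t)\ \wedge\ (v\bowtie w+z\cdot f-n+4t).
\end{equation}

Every admissible valuation has $N=n-f>0$. So $\lend$ can be covered exactly when some admissible valuation satisfies the guard of some rule with $v=0$. This is the case if an indeterminate is negative. Fix therefore a non-negative assignment, which makes the guards $v>s$ false, and let $x,y,z,w$ denote values under it. The equalities in~\eqref{eq:byz} say that $f=y$ and $n-4t=x$. They have the admissible solution $f=y$, $t=y+1$, $n=4t+x$. For every solution, the last conjunct reads $0\bowtie y\cdot z+w-x$. Hence one of the two rules of an equation can be fired from some initial configuration if and only if that equation is violated.

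The assignments which make $\lend$ uncoverable are thus exactly the solutions of $E$ over $\nn$, and Theorem~\ref{th:h10} applies.
\end{proof}

This is consistent with the decidability result of~\cite{LKWB17}, because we impose no sanity condition on the guards.

\section{Conclusion}\label{sec:concl}

We have reduced Hilbert's tenth problem directly to coefficient synthesis against coverability properties, using acyclic sketches with two locations. Since the shared variable is never incremented, the processes in these sketches do not communicate at all. The undecidability comes from the guards alone, which can multiply an indeterminate by an environment variable and pass the result on through another environment variable. A decidable class that contains these two-location control structures must therefore restrict the guards, the environment or the assignments, as is done for sane guards~\cite{LKWB17} and in bounded coefficient synthesis~\cite{BEL20,Bal23}.

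\end{document}
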